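# Serving Most of the Demand within the Threshold in the Distance-Constrained Matroid Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Kamiyama introduced the matroid median problem in which every vertex must be connected within a threshold $L$. A bicriteria approximation for this problem is allowed to exceed $L$ at every vertex. We ask how much of the demand can be kept within $L$. For every $\varepsilon\in(0,1/2)$, we give a randomized polynomial-time algorithm with the following guarantees on feasible instances. Every vertex is always connected within $O(\log(1/\varepsilon))L$, the expected cost is within an absolute constant factor of the optimum, and the expected fraction of the demand connected within $L$ is at least $1-1/e-\varepsilon$. For $\eta\in(0,1)$, a variant with expected cost ratio $O(\log(1/\varepsilon)/\eta)$ connects each individual vertex within $(1+\eta)L$ with probability at least $1-1/e-\varepsilon$. Unless $\mathrm{NP}=\mathrm{RP}$, the constant $1-1/e$ is optimal in both results, and for $\eta=0$ no positive constant probability is compatible with a constant cost ratio.

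## 1 Introduction

The $k$-center problem protects the worst-served client, whereas the $k$-median problem minimizes the total connection cost. Both have been studied with a matroid constraint on the opened facilities. Chen, Li, Liang, and Wang [7] gave a 3-approximation algorithm for the matroid center problem. For the matroid median problem, Krishnaswamy, Kumar, Nagarajan, Sabharwal, and Saha [15] obtained the ratio 16. It was improved to 8 by Swamy [19] and to $7.081+\varepsilon$ by Krishnaswamy, Li, and Sandeep [16].

Alamdari and Shmoys [1] combined the two objectives by forbidding connections longer than a threshold $L$. Since feasibility is then NP-hard, one looks for a $(\delta_1,\delta_2)$-bicriteria approximation, which relaxes the threshold to $\delta_1L$ and pays at most $\delta_2$ times the optimum. Kamiyama [14] introduced the matroid version and obtained the pair $(11,16)$. Bajpai and Chekuri [3] obtained $(9,8)$ and $(5+8\varepsilon,4+2/\varepsilon)$, and also $(21,12)$ when each client has its own threshold.

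None of these guarantees says that anyone is connected within $L$. In this paper, we ask how much of the demand can be spared the violation. For the $k$-supplier problem, which has a cardinality constraint and no cost, Harris, Li, Pensyl, Srinivasan, and Trinh [12] connect each client within $3L$ always and within $L$ with probability at least $1-1/e$. Dabas, Khuller, and Maiti [8] measured this fraction experimentally for facility location. For a general matroid, randomized pipage rounding [6] gives the probability $1-1/e$, but it bounds neither the largest distance nor the connection cost. To our knowledge, no positive constant fraction was known together with a constant $\delta_1$, even for the matroid center problem.

We prove the following results. All the algorithms are randomized and run in polynomial time. The bound $\delta_1$ always holds, and the bound $\delta_2$ holds in expectation.

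- An expected fraction $1-1/e-\varepsilon$ of the **demand** can be connected within $L$, with $\delta_1=O(\log(1/\varepsilon))$ and $\delta_2=476$. The fraction exceeds $0.39$ for $\delta_1=5$ and $0.51$ for $\delta_1=11$ (Theorem 2).
- For $\eta\in(0,1)$, **each vertex** can be connected within $(1+\eta)L$ with probability at least $1-1/e-\varepsilon$, with $\delta_1=O(\log(1/\varepsilon))$ and $\delta_2=O(\log(1/\varepsilon)/\eta)$ (Theorem 1). With larger constants, this extends to individual thresholds (Theorem 3).
- Unless $\mathrm{NP}=\mathrm{RP}$, the constant $1-1/e$ cannot be improved (Theorem 4). Under the same assumption, $\eta$ cannot be removed from the second result, even for partition matroids and an arbitrarily small constant probability (Theorem 5).

Our cost ratios are much larger than those of [3, 14], and we have not optimized them.

## 2 Preliminaries

### 2.1 Notation and basics of matroids

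For a vector $y$ in $\mathbb{R}^V$ and a subset $T$ of $V$, we write $y(T):=\sum_{v\in T}y(v)$. For a matroid $\mathbf M$ on $V$ with rank function $\mathrm{rk}$, define
$$\mathbf{P_M}:=\{y\in\mathbb{R}_+^V\mid y(T)\le \mathrm{rk}(T)\text{ for every }T\subseteq V\}.$$
Its integral points are the characteristic vectors of the independent sets. A set $T$ is *tight* at $y\in\mathbf{P_M}$ if $y(T)=\mathrm{rk}(T)$. Unions and intersections of tight sets are tight (see, e.g., [18]).

A set $S$ *crosses* a set $T$ if $S\cap T$, $S\setminus T$, and $T\setminus S$ are all non-empty. A family is *laminar* if no two of its members cross. Let $\mathscr S$ be a laminar family. A set $T$ is *$\mathscr S$-closed* if it contains every member of $\mathscr S$ that it meets. Define $\mathrm{cl}_{\mathscr S}(T)$ as the union of $T$ and all the members of $\mathscr S$ meeting $T$. This set is $\mathscr S$-closed. So are unions, intersections, and differences of $\mathscr S$-closed sets. Adding pairwise disjoint $\mathscr S$-closed sets to $\mathscr S$ preserves laminarity.

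### 2.2 Problem formulation

An instance of the *distance-constrained matroid median problem* [14] consists of a finite metric space $(V,d)$, opening costs $f\colon V\to\mathbb{Q}_+$, demands $\omega\colon V\to\mathbb{Q}_+$, a matroid $\mathbf M$ on $V$ with an independence oracle, and a threshold $L$. All the data are rational. Define
$$d(u,X):=\min_{v\in X}d(u,v),\qquad \mathsf B(u,r):=\{v\in V\mid d(u,v)\le r\},$$
$$\mathrm{cost}(X):=f(X)+\sum_{u\in V}\omega(u)d(u,X).$$
An independent set $X$ is *feasible* if $d(u,X)\le L$ for every vertex $u$. We denote by $\mathsf{Opt}$ the minimum cost of a feasible set, with $\mathsf{Opt}:=\infty$ if there is none. An algorithm may output **null** only if there is no feasible set.

We exclude the trivial cases $L=0$ and $|V|=1$, and denote by $d_{\min}$ the smallest positive distance. Our algorithms may toss coins with rational biases.

For each positive integer $t$, we define
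$$m_t:=\lceil t/4\rceil,\qquad p_t:=1-\frac1e-\min\Big\{\frac{0.24}{\lfloor t/2\rfloor+1},\ m_te^{1-m_t}\Big\}.$$
Then $p_1>0.39$, $p_2>0.51$, and $p_t\ge 1-1/e-\varepsilon$ for some $t=O(\log(1/\varepsilon))$. We will attain the fraction $p_t$ of the demand with $\delta_1=6t-1$.

The difficulty is that bounds on the largest distance and on the cost force us to open a facility in each of many disjoint sets. Together with $\mathbf M$, this is a matroid intersection constraint, and it can make the facilities near one vertex positively correlated. We therefore enforce such a set only once its fractional mass is exactly one. We also arrange that an enforced set is either small enough to be absorbed by the slack $\eta L$, or unlikely to cut the ball of a given vertex.

## 3 Linear Programming Relaxation and Rounding

We use the relaxation of [14].
$$\begin{array}{ll}
\text{Minimize}&\displaystyle\sum_{v\in V}f(v)y(v)+\sum_{u,v\in V}\omega(u)d(u,v)x(u,v)\\
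\text{subject to}&\sum_{v\in V}x(u,v)=1\quad(\forall u\in V)\\
&0\le x(u,v)\le y(v)\quad(\forall u,v\in V)\\
&x(u,v)=0\quad(\forall u,v\in V\text{ s.t. }d(u,v)>L)\\
&y\in\mathbf{P_M}.
\end{array}\tag{1}$$
It can be solved in polynomial time [15], and we output **null** if it is infeasible. Otherwise, let $(x^*,y^*)$ be an optimal solution and let $\mathsf{LP}\le\mathsf{Opt}$ be its value. Define
$$\ell(u):=\sum_{v\in V}d(u,v)x^*(u,v),\qquad g_u(r):=\max\{0,1-y^*(\mathsf B(u,r))\}.$$
The function $g_u$ is non-increasing, and $g_u(r)\le\sum_{v\notin \mathsf B(u,r)}x^*(u,v)$. Thus,
$$g_u(L)=0,\qquad \int_0^\infty g_u(r)\,dr\le\ell(u),\qquad g_u(r)\le\frac{\ell(u)}r\quad(r>0).\tag{2}$$

In the rest of this section, we fix a laminar family $\mathscr L$ on $V$ and round $y^*$ by a random walk. The walk combines the dependent rounding of Gandhi, Khuller, Parthasarathy, and Srinivasan [10] with pipage rounding [6]. A similar walk between clusters and tight rank constraints appears in [13], and sets are fixed upon reaching mass one in [12, 16]. The properties that we need beyond these works are Lemmas 4 and 5.

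Define $\mathbf Q$ as the set of vectors $y$ in $\mathbf{P_M}$ satisfying the following conditions for every $S\in\mathscr L$.

- If $y^*(S)\ge1$, then $y(S)\ge1$.
- If $y^*(S)\le1$, then $y(S)\le1$.

Let $y$ be a vector in $\mathbf Q$. A member $S$ of $\mathscr L$ is *frozen* if $y(S)=1$. An inclusion-wise minimal frozen member is *active*. The active sets are pairwise disjoint. Define $F:=\{v\in V\mid 0<y(v)<1\}$, and let $F_0$ be the set of vertices of $F$ in no active set. The non-empty sets among $F_0$ and the sets $S\cap F$ with $S$ active partition $F$. We call them the *blocks*.

**Lemma 1** *If $F\ne\emptyset$, then there exists a non-zero vector $\xi$ in $\{0,1,-1\}^V$, supported on $F$, such that*

(a) *every block contains at most one entry $1$ and at most one entry $-1$ of $\xi$, and*

(b) *$\xi(T)=0$ for every set $T$ that is tight or frozen.*

*Proof* Take a maximal chain $\emptyset=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_k$ of tight sets. Let $T$ be tight. Since $T\cup C_k$ is tight, $T\subseteq C_k$. Since $(T\cap C_i)\cup C_{i-1}$ is tight, it equals $C_{i-1}$ or $C_i$. Thus, $T$ is a union of sets $C_i\setminus C_{i-1}$.

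The non-empty sets among $F\setminus C_k$ and the sets $F\cap(C_i\setminus C_{i-1})$ form a second partition of $F$. Consider the bipartite multigraph whose nodes are the parts of the two partitions, where each vertex of $F$ is an edge joining its two parts. Call the nodes $F_0$ and $F\setminus C_k$ *exceptional*. Every other node has integral $y$-mass, and hence has degree at least two. Thus, the graph contains a simple cycle or a simple path joining the two exceptional nodes. Define $\xi$ by assigning $1$ and $-1$ alternately along it.

Then (a) holds, and $\xi$ sums to zero on every non-exceptional node. This proves (b) for tight sets and active sets. Finally, a frozen set $T$ contains an active set $S$, and $y(T\setminus S)=0$. Hence $\xi(T)=\xi(S)=0$. □

**Procedure 1**

**Step 1:** Set $y:=y^*$.

**Step 2:** If $F=\emptyset$, then output $X:=\{v\in V\mid y(v)=1\}$ and halt.

**Step 3:** Take $\xi$ as in Lemma 1. Let $\alpha,\beta$ be the largest numbers such that $y+\alpha\xi$ and $y-\beta\xi$ belong to $\mathbf Q$. Replace $y$ by $y+\alpha\xi$ with probability $\beta/(\alpha+\beta)$, and by $y-\beta\xi$ otherwise. Return to Step 2.

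**Lemma 2** *Procedure 1 outputs an independent set $X$ in polynomial time, and a frozen set stays frozen. For every $v\in V$ and every $S\in\mathscr L$,*
$$\Pr[v\in X]=y^*(v),\qquad \Pr[X\cap S=\emptyset]=\max\{0,1-y^*(S)\}.$$

*Proof* By Lemma 1, the direction $\xi$ preserves every constraint of $\mathbf Q$ that holds with equality. Thus, $\alpha,\beta>0$, frozen sets stay frozen, and each iteration moves to a face of smaller dimension. Hence there are at most $|V|$ iterations.

The chain can be found by submodular function minimization [18]. So can $\alpha$ and $\beta$, by Newton's method, since $\xi(T)$ takes only $O(|V|)$ values. Each iteration multiplies the common denominator of $y$ by at most $|V|$. Thus, the running time is polynomial.

The vector $y$ is a martingale and ends at an integral point of $\mathbf Q$. This gives independence and the first equality. If $y^*(S)\ge1$, then $|X\cap S|\ge1$. Otherwise, $|X\cap S|$ is at most one and has expectation $y^*(S)$. □

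We denote by $y_j$ the vector at time $j$, that is, after $j$ iterations. If the condition defining a stopping time never occurs, then the stopping time is the halting time.

**Lemma 3** *Let $T\subseteq V$ and $\theta\in[0,1]$. Let $\tau$ be a stopping time such that $T$ meets at most one block at every time before $\tau$. Then*
$$\mathbb E\Big[\prod_{v\in T}(1-\theta y_\tau(v))\Big]\le e^{-\theta y^*(T)}.$$

*Proof* Consider an iteration starting before $\tau$. By Lemma 1(a), the product at $y+s\xi$ is either affine in $s$, or of the form $c(a-\theta s)(b+\theta s)$ with $c\ge0$. Thus, it is concave in $s$. Since the step has mean zero, the product is a supermartingale up to time $\tau$. Its initial value is at most $e^{-\theta y^*(T)}$. □

**Lemma 4** *For every subset $T$ of $V$,*
$$\Pr[X\cap T=\emptyset\text{ and no set crossing $T$ is ever active}]\le e^{-y^*(T)}.$$

*Proof* Let $\tau$ be the first time at which an active set crosses $T$ or is contained in $T$. Before $\tau$, every active set contains $T$ or is disjoint from $T$. Thus, $T$ meets at most one block.

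An active set contained in $T$ stays frozen, and so forces $X\cap T\neq\emptyset$. Hence, on the event in the statement, $\tau$ is the halting time and $\prod_{v\in T}(1-y_\tau(v))=1$. Now apply Lemma 3 with $\theta=1$. □

**Lemma 5** *Let $R$ be an inclusion-wise maximal member of $\mathscr L$ such that $y^*(R)\ge m\ge1$. The probability that $R$ is ever active is at most $me^{1-m}$.*

*Proof* Let $\tau$ be the first time at which a member of $\mathscr L$ contained in $R$, possibly $R$ itself, is frozen. Before $\tau$, we have $R\cap F\subseteq F_0$. If a proper subset of $R$ is frozen at time $\tau$, then $R$ is never active. Thus, if $R$ is ever active, then $y_\tau(R)=1$. In this case, for $\theta:=1-1/m$,
$$\prod_{v\in R}(1-\theta y_\tau(v))\ge1-\theta y_\tau(R)=\frac1m.$$
By Lemma 3 and Markov's inequality, this has probability at most $me^{-\theta m}=me^{1-m}$. □

## 4 Algorithm

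Fix a positive integer $t$ and a rational number $\eta$ in $[0,1)$, and define $\Lambda:=(1+\eta)L$. First, we construct a family $\mathscr S$ of small sets, which controls the connection cost. Second, we construct a family $\mathscr R$ of large sets, which controls the largest distance. Lastly, we apply Procedure 1 to $\mathscr S\cup\mathscr R$.

### 4.1 Construction of $\mathscr S$

If $\eta=0$, then we define $\mathscr S:=\emptyset$. In the rest of this subsection, $\eta>0$. Let $q$ be the smallest non-negative integer such that $4^{-q}\eta L/4<d_{\min}$, and define $r_i:=4^{i-q}\eta L/4$.

We start with $\mathscr S=\emptyset$ and do the following for the levels $i=0,1,\dots,q$.

- For each vertex $u$, define $\mathsf B_i(u):=\mathrm{cl}_{\mathscr S}(\mathsf B(u,r_i))$, where $\mathscr S$ consists of the sets of the levels below $i$.
- Scan these sets in non-increasing order of $y^*$-mass. Add a set to $\mathscr S$ if it is disjoint from all the sets already added at level $i$.

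The resulting family is laminar, and level $0$ consists of all the singletons.

**Lemma 6** *Every member of $\mathscr S$ has diameter at most $\eta L$. For every vertex $u$ and every $r\in[0,\eta L/4]$, some member $S$ of $\mathscr S$ satisfies $S\subseteq\mathsf B(u,24r)$ and $y^*(S)\ge y^*(\mathsf B(u,r))$.*

*Proof* If the sets below level $i$ have diameter at most $r_i$, then $\mathsf B_i(u)\subseteq\mathsf B(u,2r_i)$. By induction, the sets of level $i$ have diameter at most $4r_i\le\eta L$.

Let $i$ be the smallest index with $r_i\ge r$. If $i=0$, then take $S=\{u\}$. Otherwise, $r_i<4r$. By the scanning order, some set $S$ of level $i$ meets $\mathsf B_i(u)$ and has at least its mass. This set lies in $\mathsf B(u,6r_i)\subseteq\mathsf B(u,24r)$. □

The first bound in the next lemma is of the type proved for cardinality constraints in [12, Theorem 2.8].

**Lemma 7** *Let $X$ be the output of Procedure 1 for a laminar family containing $\mathscr S$, and let $u$ be a vertex. Then*
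$$\Pr[d(u,X)>24r]\le g_u(r)\qquad(0\le r\le\eta L/4).$$
*If $d(u,X)\le\Delta L$ always holds, then $\mathbb E[d(u,X)]\le(24+4\Delta/\eta)\ell(u)$.*

*Proof* The first statement follows from Lemmas 2 and 6. Integrating it gives
$$\mathbb E[d(u,X)]\le24\int_0^{\eta L/4}g_u(r)\,dr+\Delta L\,g_u(\eta L/4).$$
The second statement now follows from (2). □

### 4.2 Construction of $\mathscr R$

For each vertex $u$, define $\mathsf A(u):=\mathrm{cl}_{\mathscr S}(\mathsf B(u,L))$. Lemma 6 and (2) imply that
$$\mathsf A(u)\subseteq\mathsf B(u,\Lambda),\qquad y^*(\mathsf A(u))\ge1.$$
Let $H$ be the graph on $V$ in which distinct vertices $u,v$ are adjacent if $\mathsf A(u)\cap\mathsf A(v)\ne\emptyset$. Let $h$ be the distance in $H$. Then $d(u,v)\le2\Lambda h(u,v)$.

Take an inclusion-wise maximal set $Z$ of vertices whose pairwise $h$-distances are at least $2t+1$. Choose $\rho$ uniformly at random from the $\lfloor t/2\rfloor+1$ integers $\lceil t/2\rceil,\dots,t$. For each $z\in Z$, define the *region*
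$$\mathsf R(z):=\bigcup\{\mathsf A(v)\mid h(v,z)\le\rho-1\}.$$
By the definition of $H$,
$$\mathsf A(u)\cap\mathsf R(z)\ne\emptyset\quad\Longrightarrow\quad h(u,z)\le\rho\le t.\tag{3}$$
Thus, each set $\mathsf A(u)$ meets at most one region, and the regions are pairwise disjoint. They are also $\mathscr S$-closed.

Let $\mathscr R$ be the family of regions. Then $\mathscr L:=\mathscr S\cup\mathscr R$ is laminar, and every region is a maximal member of it. Let $X$ be the output of Procedure 1 for $\mathscr L$.

**Lemma 8** *For every vertex $u$, we always have $d(u,X)\le(6t-1)\Lambda$.*

*Proof* By the maximality of $Z$, some $z\in Z$ satisfies $h(u,z)\le2t$, and so $d(u,z)\le4t\Lambda$. The region $\mathsf R(z)$ has mass at least one and lies in $\mathsf B(z,(2t-1)\Lambda)$. By Lemma 2, it meets $X$. □

**Lemma 9** *For every value of $\rho$, every vertex $u$, and every integer $i\ge0$,*
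$$\Pr[d(u,X)>(2i+1)\Lambda\mid\rho]\le e^{-(\lfloor i/2\rfloor+1)/2}.$$
*In particular, $\mathbb E[d(u,X)]\le7.2\Lambda$.*

*Proof* Let $z$ be a member of $Z$ nearest to $u$ in $H$. Let $C$ consist of the vertices of a shortest path from $u$ to $z$, together with all the vertices $v$ with $h(v,z)\le\rho-1$. The induced subgraph $H[C]$ is connected, and $z$ is a nearest member of $Z$ for every $v\in C$. Suppose that $\mathsf A(v)$ meets $\mathsf R(z')$ for some $v\in C$. Then (3) gives $h(v,z)\le h(v,z')\le t$, and hence $z'=z$.

Let $T$ be the union of the sets $\mathsf A(v)$ over the vertices $v$ within distance $i$ of $u$ in $H[C]$. Then $T\subseteq\mathsf B(u,(2i+1)\Lambda)$, and $T$ meets no region other than $\mathsf R(z)$.

If no vertex is at distance exactly $i$ from $u$ in $H[C]$, then $T\supseteq\mathsf R(z)$, and $T$ always meets $X$. Otherwise, take a shortest path $u=v_0,v_1,\dots,v_i$ in $H[C]$. The sets $\mathsf A(v_0),\mathsf A(v_2),\mathsf A(v_4),\dots$ are pairwise disjoint, so $y^*(T)\ge\lfloor i/2\rfloor+1$. The sets $T\cap\mathsf R(z)$ and $T\setminus\mathsf R(z)$ are $\mathscr S$-closed and cross no region. Thus, no member of $\mathscr L$ crosses them. Applying Lemma 4 to the one of larger mass proves the first statement.

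Summing over $i$, we obtain
$$\mathbb E[d(u,X)]\le\Lambda+2\Lambda\sum_{i\ge0}e^{-(\lfloor i/2\rfloor+1)/2}=\Big(1+\frac4{\sqrt e-1}\Big)\Lambda\le7.2\Lambda.\qquad□$$

**Lemma 10** *For every vertex $u$, $\Pr[d(u,X)\le\Lambda]\ge p_t$.*

*Proof* Let $z$ be a member of $Z$ nearest to $u$ in $H$. We condition on $\rho$ and bound the probability that $d(u,X)>\Lambda$.

If $\rho>h(u,z)$, then $\mathsf A(u)\subseteq\mathsf R(z)$. If $\rho<h(u,z)$, then $\mathsf A(u)$ meets no region by (3). In both cases, no member of $\mathscr L$ crosses $\mathsf A(u)$, and Lemma 4 gives the bound $1/e$.

Assume that $\rho=h(u,z)$. Lemma 9 with $i=0$ gives the bound $e^{-1/2}<1/e+0.24$. For a second bound, take a shortest path from $z$ to $u$ in $H$. Its vertices at even distance less than $\rho$ from $z$ have pairwise disjoint sets $\mathsf A(v)$, all contained in $\mathsf R(z)$. Thus,
$$y^*(\mathsf R(z))\ge\lceil\rho/2\rceil\ge m_t.$$
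Only $\mathsf R(z)$ can cross $\mathsf A(u)$. Hence Lemmas 4 and 5 give the bound $1/e+m_te^{1-m_t}$.

The case $\rho=h(u,z)$ has probability at most $1/(\lfloor t/2\rfloor+1)$. Averaging over $\rho$ proves the lemma. □

### 4.3 Construction of the solution

**Theorem 1** *For every positive integer $t$ and every rational $\eta\in(0,1)$, there is a randomized polynomial-time algorithm that outputs **null** or an independent set $X$ such that*

(a) *$d(u,X)\le(6t-1)(1+\eta)L$ always holds for every vertex $u$,*

(b) *$\mathbb E[\mathrm{cost}(X)]\le(72t/\eta)\,\mathsf{Opt}$, and*

(c) *$\Pr[d(u,X)\le(1+\eta)L]\ge p_t$ for every vertex $u$.*

*Proof* Take the set $X$ of Section 4.2. Lemmas 8 and 10 give (a) and (c). By Lemma 2, $\mathbb E[f(X)]=\sum_vf(v)y^*(v)$. Lemma 7 with $\Delta=12t$, applied for each value of $\rho$, gives $\mathbb E[d(u,X)]\le(72t/\eta)\ell(u)$. This proves (b). □

When vertices are counted according to their demands, the slack $\eta$ is unnecessary.

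**Theorem 2** *For every positive integer $t$, there is a randomized polynomial-time algorithm that outputs **null** or an independent set $X$ such that*

(a) *$d(u,X)\le(6t-1)L$ always holds for every vertex $u$,*

(b) *$\mathbb E[\mathrm{cost}(X)]\le476\,\mathsf{LP}\le476\,\mathsf{Opt}$, and*

(c) *$\mathbb E[\omega(\{u\in V\mid d(u,X)\le L\})]\ge p_t\,\omega(V)$.*

*Proof* Define $W:=\sum_u\omega(u)\ell(u)$. In both cases below, the expected opening cost is $\mathsf{LP}-W$ by Lemma 2.

First, assume that $W\ge L\omega(V)/66$. Take the set $X$ of Section 4.2 with $\eta=0$. Lemmas 8 and 10 give (a) and (c). By Lemma 9, the expected connection cost is at most $7.2L\omega(V)\le476W$.

Next, assume that $W<L\omega(V)/66$. Construct $\mathscr S$ and the sets $\mathsf A(u)$ with $\eta=2/3$. Add a maximal pairwise disjoint subfamily of the sets $\mathsf A(u)$ to $\mathscr S$, and apply Procedure 1. Every added set meets $X$, and every $\mathsf A(u)$ meets an added set. Thus, $d(u,X)\le3\Lambda=5L$, which gives (a). Lemma 7 with $\Delta=5$ bounds the expected connection cost by $54W$. Lemma 7 with $r=L/24$ and (2) bound the expected demand not connected within $L$ by
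$$\frac{24W}L<\frac{24}{66}\,\omega(V)<\frac{\omega(V)}e.$$
This gives (c). □

Theorem 2 also yields a single solution with all three properties. For $\varepsilon\in(0,p_t/2)$, a run connects demand at least $(p_t-2\varepsilon)\omega(V)$ within $L$ with probability at least $2\varepsilon$. Its cost exceeds $476\,\mathsf{LP}/\varepsilon$ with probability at most $\varepsilon$. Thus, after at most $1/\varepsilon$ runs in expectation, we find a $(6t-1,476/\varepsilon)$-bicriteria solution connecting that much demand within $L$.

### 4.4 Individual thresholds

Suppose that each vertex $u$ has its own threshold $L_u$, as in [3]. We replace $L$ by $L_u$ in the definition of feasibility and in (1) and (2). The following proof uses the standard technique of randomly chosen scales and radii (see, e.g., [4]).

**Theorem 3** *Let $\varepsilon\in(0,1)$ be fixed, and define $b:=\lceil16/\varepsilon\rceil$ and $K:=b^b$. There is a randomized polynomial-time algorithm that outputs **null** or an independent set $X$ such that*

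(a) *$d(u,X)\le11KL_u$ always holds for every vertex $u$,*

(b) *$\mathbb E[\mathrm{cost}(X)]\le11K\,\mathsf{Opt}$, and*

(c) *$\Pr[d(u,X)\le(1+\varepsilon)L_u]\ge1-1/e-\varepsilon$ for every vertex $u$.*

*Proof* Choose $a$ uniformly from $\{0,\dots,b-1\}$. Define $r_i:=b^aK^{i-1}d_{\min}$ for $i=0,1,\dots$, stopping when $r_i$ is at least the diameter of $V$. We construct level $i$ as follows.

- Scan the vertices $u$ in non-increasing order of $y^*(\mathsf B(u,r_i))$. Make $u$ a *center* if it is farther than $8r_i$ from all the earlier centers of this level.
- Choose $\rho_i$ uniformly from $[r_i,2r_i]$. Only its position among the finitely many distances matters.
- For each center $z$, add the closure of $\mathsf B(z,\rho_i)$ with respect to the lower levels.

Since $6r_{i-1}\le r_i$, induction shows that the set of a center $z$ lies in $\mathsf B(z,3r_i)$. Thus, the sets of one level are pairwise disjoint, and all the levels form a laminar family $\mathscr L$. Level $0$ consists of the singletons. Let $X$ be the output of Procedure 1 for $\mathscr L$.

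By the scanning order, for all $u$ and $i$, some set of level $i$ lies in $\mathsf B(u,11r_i)$ and has mass at least $y^*(\mathsf B(u,r_i))$. Given $r\ge0$, use the first level with $r_i\ge r$, or the last level if there is none. At level $0$, use $\{u\}$. Lemma 2 then gives $\Pr[d(u,X)>11Kr]\le g_u(r)$. Together with (2) and the marginals in Lemma 2, this proves (a) and (b).

For (c), fix $u$ and write $r:=L_u$. By (a), we may assume that $r>0$. The interval $(r/b,rb)$ contains at most two numbers $b^jd_{\min}$ with integral $j$. Such a number can equal some $r_i$ only if $j\equiv a\pmod b$. Thus, with probability at least $1-2/b$, every level is either *low* ($r_i\le r/b$) or *high* ($r_i\ge rb$). Fix such a value of $a$. Let $T$ be the closure of $\mathsf B(u,r)$ with respect to the low levels. Then
$$T\subseteq\mathsf B(u,(1+6/b)r)\subseteq\mathsf B(u,(1+\varepsilon)r)\subseteq\mathsf B(u,2r).$$

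At a high level $i$, a ball $\mathsf B(z,\rho_i)$ can meet $T$ only if $d(u,z)\le3r_i$. This holds for at most one center $z$. The ball meets $T$ without containing it only if $|\rho_i-d(u,z)|\le2r$, which has probability at most $4r/r_i$. The sum of these probabilities over the high levels is at most $8/b$.

Suppose that none of these events occurs. We show by induction on the level that every high set $S$ meeting $T$ contains $T$. This is clear if the ball defining $S$ meets $T$. Otherwise, some set $S'\subseteq S$ of a lower level meets both that ball and $T$. If $S'$ were low, then $S'\subseteq T$, and the ball would meet $T$. Thus, $S'$ is high, and $T\subseteq S'\subseteq S$.

Hence no member of $\mathscr L$ crosses $T$. By Lemma 4, the total failure probability is at most $1/e+10/b\le1/e+\varepsilon$. □

## 5 Hardness

First, we show that the constant $1-1/e$ is optimal. This is a direct consequence of a theorem of Feige [9, proof of Theorem 5.3]. It states that, for every $\varepsilon>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all the elements from those in which any $k$ sets cover at most a $1-1/e+\varepsilon$ fraction.

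**Theorem 4** *Let $\varepsilon>0$ and $\eta\in[0,1)$ be constants. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, for every feasible instance, an independent set connecting an expected fraction at least $1-1/e+\varepsilon$ of the demand within $(1+\eta)L$.*

*Proof* Let $V$ consist of the sets, with demand $0$, and the elements, with demand $1$. The independent sets are the collections of at most $k$ sets. Put $L=1$. The distance is $1$ between two sets and between a set and its elements, and $2$ for all other pairs of distinct vertices.

If $k$ sets cover all the elements, then the instance is feasible. With probability at least $\varepsilon/2$, the algorithm then finds at most $k$ sets covering more than a $1-1/e+\varepsilon/2$ fraction. This decides Feige's problem with parameter $\varepsilon/2$, with one-sided error. □

Next, we show that Theorem 1 fails completely for $\eta=0$. We pass from paths to bipartite perfect matchings, as Chekuri, Rohwedder, Singer, Vondrák, and Zenklusen [5] do in their hardness result for submodular maximization. Their result rests on the recursive construction of Halperin and Krauthgamer [11]. We need NP-hardness with complete coverage, and we give a short direct proof by a similar recursion.

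An instance of *Label Cover* consists of a bipartite graph with sides $A,B$ and edge set $\Gamma$, an alphabet $\Sigma$, and maps $\pi_{ab}\colon\Sigma\to\Sigma$ for $ab\in\Gamma$. A labeling $\lambda\colon A\cup B\to\Sigma$ *satisfies* $ab$ if $\pi_{ab}(\lambda(a))=\lambda(b)$. For every $s>0$, there is a constant-size alphabet for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $s$ fraction of the edges [2, 17].

**Lemma 11** *Let $p\in(0,1)$ be a constant. Consider an acyclic directed multigraph with one source and one sink, in which each arc has at most one color. It is NP-hard to distinguish the case in which some source–sink path contains all the colors from the case in which every such path contains at most a $p$ fraction of them.*

*Proof* Define $K:=\lceil2/p\rceil$, and take a Label Cover instance with $s=1/(2K)$. Define $U:=\Gamma\times\Sigma$. An element $(ab,\sigma)$ of $U$ is *covered* by the pair $(b,\sigma)$, and by every pair $(a,\sigma')$ with $\pi_{ab}(\sigma')\ne\sigma$. Identify a labeling $\lambda$ with the pairs $(w,\lambda(w))$. Then labelings $\lambda_1,\dots,\lambda_k$ cover $(ab,\sigma)$ with total multiplicity
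$$k-|\{i\mid\pi_{ab}(\lambda_i(a))=\sigma\}|+|\{i\mid\lambda_i(b)=\sigma\}|.\tag{4}$$
The average of (4) over $\sigma$ is $k$. A single labeling satisfying all the edges covers every element exactly once.

We define graphs $G_j$ whose colors are the words in $U^j$. The graph $G_0$ is one arc, colored by the empty word. To obtain $G_{j+1}$, form a *branch* for each pair $(w,\sigma)$ with $w\in A\cup B$ and $\sigma\in\Sigma$. The branch consists of an uncolored arc followed, in series, by one copy of $G_j$ for each element $x$ covered by $(w,\sigma)$. In that copy, $x$ is prepended to every color. Join the branches of each $w$ in parallel, and join the resulting graphs in series.

We output $G_D$ for $D:=4K^2|\Sigma|$. Since $D$ is a constant, its size is polynomial. If the instance is fully satisfiable, then induction on $j$ gives a source–sink path containing all the colors.

Assume now that every labeling satisfies at most an $s$ fraction of the edges. Let $1\le k<K$. If (4) equals $k$ for $\sigma=\lambda_1(b)$, then $\pi_{ab}(\lambda_i(a))=\lambda_1(b)$ for some $i$. For each $i$, the latter equality holds on at most an $s$ fraction of the edges, and $ks\le1/2$. Hence (4) differs from $k$ on at least a fraction $c:=1/(2|\Sigma|)$ of $U$.

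Fix a source–sink path of $G_D$, and choose a color $x_1\cdots x_D$ uniformly at random. Let $N_j$ be the number of copies of $G_{D-j}$ with prefix $x_1\cdots x_j$ that the path traverses. Then $N_0=1$, and the path contains the color if and only if $N_D\ge1$. For $j<D$, each of the $N_j$ traversals determines a labeling, and $N_{j+1}$ is the multiplicity with which these labelings cover $x_{j+1}$. Thus, $(N_j)$ is a non-negative integral martingale. Whenever $1\le N_j<K$, it changes with conditional probability at least $c$.

Define the concave function $\psi(k):=k(2K-k)$ for $0\le k\le K$, and $\psi(k):=K^2$ for $k>K$. For distinct non-negative integers $k,k'$ with $k<K$,
$$\psi(k')\le\psi(k)+2(K-k)(k'-k)-1.$$
This inequality and Jensen's inequality imply that
$$\mathbb E[\psi(N_{j+1})]\le\mathbb E[\psi(N_j)]-c\Pr[1\le N_j<K].$$
Since $\psi\ge0$ and $\psi(1)\le2K$, some $j<D$ satisfies $\Pr[1\le N_j<K]\le2K/(cD)=1/K$. Markov's inequality gives $\Pr[N_j\ge K]\le1/K$. Since zero is absorbing,
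$$\Pr[N_D\ge1]\le\Pr[N_j\ge1]\le2/K\le p.\qquad□$$

**Theorem 5** *Let $p\in(0,1)$ and $\delta\ge1$ be constants. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, for every feasible instance, an independent set $X$ such that*
$$\mathbb E[\mathrm{cost}(X)]\le\delta\,\mathsf{Opt},\qquad\mathbb E\big[|\{u\in V\mid d(u,X)\le L\}|\big]\ge p|V|.$$
*This holds even for partition matroids, zero opening costs, and demands in $\{0,1\}$.*

*Proof* Take a graph from Lemma 11 with parameter $p/4$. Add an uncolored loop at every node other than the source and the sink. Let $k$ be the number of nodes other than the sink. The set $V$ consists of the following vertices.

- The arcs, including the loops, with demand $0$.
- A vertex $c_w$ with demand $1$ for each node $w$ other than the sink.
- Equally many copies of each color, with demand $0$. We take enough copies that the vertices of the first two kinds number at most $p|V|/4$.

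The independent sets are the sets of arcs with pairwise distinct heads. They form a partition matroid. Put $f=0$, $L=1$, and $\gamma:=p/(2k\delta)\le1/2$. Join $c_w$ to each arc with tail $w$ by an edge of length $\gamma$. Join each copy of a color to each arc of that color by an edge of length $1$. Let $d$ be the minimum of $2$ and the shortest-path distance.

A copy of a color is within $L$ of an arc exactly when the arc has that color. Furthermore, $c_w$ is at distance $2$ from every arc whose tail is not $w$.

Suppose that some source–sink path contains all the colors. Its arcs and the loops at the remaining nodes form a feasible set of cost $k\gamma$. Thus, the algorithm has expected cost at most $p/2$, and its cost is at least $2$ with probability at most $p/4$. It connects more than $p|V|/2$ vertices within $L$ with probability at least $p/2$. Hence, with probability at least $p/4$, it finds an independent set $X$ such that
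$$\mathrm{cost}(X)<2,\qquad|\{u\in V\mid d(u,X)\le L\}|>p|V|/2.\tag{5}$$

Suppose instead that every source–sink path contains at most a $p/4$ fraction of the colors. An independent set $X$ of cost less than $2$ contains an arc leaving each of the $k$ nodes other than the sink. There are only $k$ possible heads. Thus, exactly one arc of $X$ leaves each node other than the sink, and exactly one enters each node other than the source. Since the original graph is acyclic, $X$ consists of one source–sink path and loops. It follows that at most $p|V|/4+p|V|/4$ vertices are within $L$ of $X$. Hence no independent set satisfies (5).

Testing (5) therefore decides the problem of Lemma 11 with one-sided error. □

The connection cost is essential in Theorem 5. Without it, Lemmas 8 and 10 with $\eta=0$ connect each vertex within $(6t-1)L$ always, and within $L$ with probability at least $p_t$.

## 6 Conclusion

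Assuming $\mathrm{NP}\ne\mathrm{RP}$, we have determined how far a randomized constant bicriteria approximation can respect the original threshold. The supremum of the attainable fractions is $1-1/e$ for the demand within $L$, and also for the vertices within $(1+\eta)L$ when $0<\eta<1$. For the vertices within $L$, it is zero when the demands are arbitrary.

We leave two questions open. The first is whether a positive constant fraction of the demand can be kept within $L$ when $3\le\delta_1<5$. The second is whether the fraction $1-1/e-\varepsilon$ can be attained with $\delta_1$ independent of $\varepsilon$.

## References

1. Alamdari, S., Shmoys, D.: A bicriteria approximation algorithm for the $k$-center and $k$-median problems. In: WAOA 2017, LNCS, vol. 10787, pp. 66–75
2. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. Journal of the ACM **45**(3), 501–555 (1998)
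3. Bajpai, T., Chekuri, C.: Bicriteria approximation algorithms for priority matroid median. In: APPROX/RANDOM 2023, LIPIcs, vol. 275, pp. 7:1–7:22
4. Bartal, Y.: Probabilistic approximation of metric spaces and its algorithmic applications. In: FOCS 1996, pp. 184–193
5. Chekuri, C., Rohwedder, L., Singer, N., Vondrák, J., Zenklusen, R.: Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696 (2026)
6. Chekuri, C., Vondrák, J., Zenklusen, R.: Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348 (2009)
7. Chen, D.Z., Li, J., Liang, H., Wang, H.: Matroid and knapsack center problems. Algorithmica **75**(1), 27–52 (2016)
8. Dabas, R., Khuller, S., Maiti, M.: Individually fair facility location. arXiv:2611.16138 (2026)
9. Feige, U.: A threshold of $\ln n$ for approximating set cover. Journal of the ACM **45**(4), 634–652 (1998)
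10. Gandhi, R., Khuller, S., Parthasarathy, S., Srinivasan, A.: Dependent rounding and its applications to approximation algorithms. Journal of the ACM **53**(3), 324–360 (2006)
11. Halperin, E., Krauthgamer, R.: Polylogarithmic inapproximability. In: STOC 2003, pp. 585–594
12. Harris, D.G., Li, S., Pensyl, T., Srinivasan, A., Trinh, K.: Approximation algorithms for stochastic clustering. In: NeurIPS 2018. Extended version: arXiv:1809.02271
13. Harris, D.G., Pensyl, T., Srinivasan, A., Trinh, K.: A lottery model for center-type problems with outliers. arXiv:1710.00287 (2017)
14. Kamiyama, N.: The distance-constrained matroid median problem. Algorithmica **82**(7), 2087–2106 (2020)
15. Krishnaswamy, R., Kumar, A., Nagarajan, V., Sabharwal, Y., Saha, B.: Facility location with matroid or knapsack constraints. Mathematics of Operations Research **40**(2), 446–459 (2015)
16. Krishnaswamy, R., Li, S., Sandeep, S.: Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. In: STOC 2018, pp. 646–659
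17. Raz, R.: A parallel repetition theorem. SIAM Journal on Computing **27**(3), 763–803 (1998)
18. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
19. Swamy, C.: Improved approximation algorithms for matroid and knapsack median problems and applications. ACM Transactions on Algorithms **12**(4), 49:1–49:22 (2016)
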